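# A Lower Bound Beyond Linear Programming for Spherical $t_\epsilon$-Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for every $t\ge1$ and $0\le\epsilon\le0.015$, a spherical $t_\epsilon$-design on the two-sphere has more than $0.28(1-\epsilon)t^2$ points. In particular, every spherical $t$-design on the two-sphere has more than $0.28t^2$ points. For each $c>c_0=\sqrt3/(2\pi)=0.27566\ldots$ and $N\ge ct^2$, we also construct $N$ equally weighted points at which the least squares objective for $t_\epsilon$-designs is $O(1/t)$. It follows that the linear programming bound is at most $(c_0+o(1))t^2$, so our bound exceeds it by a constant factor for large $t$. It also follows that, for $\epsilon\le0.015$ and a range of $N$, the optimal value of the least squares problem tends to zero although it is never zero.

**Keywords:** spherical design, positive cubature, linear programming bound, least squares, Euler's formula

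**AMS subject classifications:** 65D32, 05B30, 90C26

## 1 Introduction

We ask how large $N$ must be for the least squares problem

$$\min_{X\in(\mathbb S^2)^N,\ w\in R^N}\ f(X,w):=\frac12\|\mathbf Y(X)^Tw-\sqrt{4\pi}\,\mathbf e_0\|^2+\frac12\|w-\operatorname{mid}(a,w,b)\|^2 \tag{1}$$

to have optimal value zero. Here $X=(\mathbf x_1,\dots,\mathbf x_N)$, and the $i$th row of $\mathbf Y(X)$ lists the real orthonormal spherical harmonics of degree at most $t$ at $\mathbf x_i$, starting with the constant one. Further, $\mathbf e_0=(1,0,\dots,0)^T$, and $\operatorname{mid}(a,w,b)$ is the projection of $w$ onto the box

$$\frac{4\pi}{N}(1-\epsilon)\le w_i\le\frac{4\pi}{N}(1-\epsilon)^{-1},\qquad i=1,\dots,N, \tag{2}$$

where $0\le\epsilon<1$. Thus $f(X,w)=0$ exactly when (2) holds and

$$\sum_{i=1}^Nw_iP(\mathbf x_i)=\int_{\mathbb S^2}P\,d\omega\qquad\text{for all }P\in\mathbb P_t, \tag{3}$$

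where $\mathbb P_t$ is the space of spherical polynomials of degree at most $t$.

Chen, Du and Zhou [3] introduced this problem and called such an $X$ a *spherical $t_\epsilon$-design*; see also [15]. The case $\epsilon=0$ gives the spherical $t$-designs of Delsarte, Goethals and Seidel [7]. In [3], a smoothing trust region filter algorithm is used to search for the smallest $N$, and a value of $N$ is accepted when $f\le10^{-10}$. The experiments there suggest that fewer points suffice as $\epsilon$ grows.

Spherical $t$-designs with $O(t^2)$ points exist [1]. A recent preprint [16] obtains $(4/(\pi\sqrt3)+o(1))t^2$ points, and Hardin and Sloane [10] conjectured that $(1/2+o(1))t^2$ suffice. In the other direction, the linear programming method gives $N\ge t^2/4$ [7], and Yudin [14] raised the constant to $0.2724\ldots$. Cheng and Yu [4] supplement linear programming with Turán's theorem and a packing bound, and Salmon [12] determines the exponential rate of the linear program when the dimension grows with $t$. These lower bounds allow arbitrary positive weights and make no use of (2). Restrictions on inner products [2, 9] and three-point semidefinite programming [9] exclude further sizes for particular parameters. To our knowledge, no lower bound on $\mathbb S^2$ was known to exceed the linear programming bound by a constant factor as $t\to\infty$.

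We prove two results.

**A lower bound for nearly equal weights:**

For all $t\ge1$ and $0\le\epsilon\le0.015$, every spherical $t_\epsilon$-design satisfies

$$N>0.28(1-\epsilon)t^2. \tag{4}$$

The coefficient is at least $0.2758$, which exceeds $c_0=\sqrt3/(2\pi)$. The proof shows that in a smaller design every point would lie on at least six edges of the convex hull, and Euler's formula forbids this. We obtain nothing new for larger $\epsilon$, including the values tested in [3], and the gap to the known upper bounds remains wide.

**Small residuals without solutions:**

For each $c>c_0$ and all $N\ge ct^2$, patches of the hexagonal lattice give $f=O(1/t)$ with equal weights. This shows that linear programming cannot prove a constant above $c_0$. Together with (4), it also shows that for $\epsilon\le0.015$ and large $t$, a fixed tolerance on $f$ accepts values of $N$ for which no design exists.

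The constant $c_0$ corresponds to the hexagonal circle packing, for which the Cohn–Elkies bound [5] has recently been announced to be sharp [11]. We do not use that result. Our point is that the sphere has no room for a hexagonal pattern without defects, and a single defect is incompatible with (2) and (3) when $N$ is too small.

Section 2 proves (4). Section 3 gives the construction and its two consequences.

We write $\|\cdot\|$ for the Euclidean norm, $d\omega$ for surface measure, $P_\ell$ for the Legendre polynomials and $J_\nu$ for the Bessel functions. The first positive zero of $J_1$ is $j_{1,1}=3.831705\ldots$, and $\zeta=j_{1,1}^2/4=3.67049\ldots$. The points $\mathbf x_i$ are not assumed to be distinct.

## 2 A lower bound for spherical $t_\epsilon$-designs

We first recall the linear programming method, which will cover small $t$.

**Definition 1.** *A function $g=\sum_{\ell\ge0}g_\ell P_\ell$ with $\sum|g_\ell|<\infty$ is admissible for degree $t$ if $g\ge0$ on $[-1,1]$, $g_0>0$, and $g_\ell\le0$ for all $\ell>t$.*

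Let $g$ be admissible and let (3) hold with positive weights. By the addition formula, $\sum_{i,j}w_iw_jP_\ell(\mathbf x_i\cdot\mathbf x_j)$ is nonnegative for all $\ell$ and vanishes for $1\le\ell\le t$. Since $\sum w_i=4\pi$, we get

$$\frac{g(1)}N\le\frac1{(4\pi)^2}\sum_{i,j}w_iw_j\,g(\mathbf x_i\cdot\mathbf x_j)\le g_0. \tag{5}$$

The *linear programming bound* is the supremum of $g(1)/g_0$ over all admissible $g$.

We shall use the entire function

$$K(z)=\frac{J_1(2\sqrt z)}{\sqrt z}=\sum_{j\ge0}\frac{(-z)^j}{j!\,(j+1)!}.$$

Its first positive zero is $\zeta$, and it satisfies $zK''+2K'+K=0$. The next lemma is Yudin's bound in an explicit form.

**Lemma 2.** *If $t\ge1$ and (3) holds with positive weights, then $N\ge(t+1)(t+2)/\zeta$. In particular, $N>0.28t^2$ for $t\le108$.*

*Proof.* Yudin [14] constructed an admissible $g$ with $g(1)/g_0=2/(1-\gamma)$, where $\gamma$ is the largest zero of $P_{t+1}'$. Put $\lambda=(t+1)(t+2)$ and

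$$u(y)=y(1-y)\frac{d}{dy}P_{t+1}(1-2y),\qquad v(y)=yK(\lambda y).$$

Then $u(0)=v(0)=v(\zeta/\lambda)=0$ and

$$u''+\frac{\lambda}{y(1-y)}u=0,\qquad v''+\frac\lambda yv=0.$$

By Sturm's comparison theorem, $u$ has a zero in $(0,\zeta/\lambda)$. Hence $(1-\gamma)/2<\zeta/\lambda$, and (5) gives the first claim. For $t\le108$ we have $\lambda/t^2\ge109\cdot110/108^2>1.0279>0.28\zeta$. □

From now on, let $t\ge109$ and put

$$m=\lfloor t/2\rfloor+1\ge55,\qquad\delta=m^{-2}\le\frac1{3025},\qquad z(\mathbf x,\mathbf y)=\frac{m^2}4\|\mathbf x-\mathbf y\|^2,\qquad d\nu=\frac{m^2}{4\pi}d\omega.$$

For fixed $\mathbf x$, the map $\mathbf y\mapsto z(\mathbf x,\mathbf y)$ carries $\nu$ to Lebesgue measure on $[0,m^2]$. Define

$$K_m(z)=\frac1{m^2}\sum_{\ell=0}^{m-1}(2\ell+1)P_\ell(1-2\delta z).$$

Then $K_m(0)=1$, and $K_m(z(\mathbf x,\mathbf y))$ is the reproducing kernel of $\mathbb P_{m-1}$ in $L^2(\nu)$. In particular,

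$$\int_0^{m^2}K_m(z)G(z)\,dz=G(0)\qquad\text{for polynomials }G\text{ of degree at most }m-1. \tag{6}$$

In terms of Jacobi polynomials, $K_m(z)=m^{-1}P_{m-1}^{(1,0)}(1-2\delta z)$. So $K_m$ has $m-1$ simple zeros $0<\zeta_1<\dots<\zeta_{m-1}<m^2$, and the standard series and differential equation [13, Chapter IV] read

$$K_m(z)=\sum_{j\ge0}\frac{(-z)^j}{j!\,(j+1)!}\prod_{i=1}^j(1-i^2\delta),\qquad \big(z^2(1-\delta z)K_m'\big)'+(1-\delta)zK_m=0. \tag{7}$$

**Lemma 3.** *For $m\ge55$,*

$$K_m(z)>0.12-\frac1m\ \text{ on }[0,2.8],\qquad K_m(z)<-0.12+\frac1m\ \text{ on }[5.6,7.8].$$

*Proof.* We have $K'(z)=-J_2(2\sqrt z)/z$, and the first two positive zeros of $J_2$ are $5.135\ldots$ and $8.417\ldots$. Thus on $[0,7.8]$ the function $K$ decreases up to $z=6.59\ldots$ and then increases. Summing its alternating series through $j=11$ gives

$$K(2.8)=0.12036\ldots,\qquad K(5.6)=-0.12077\ldots,\qquad K(7.8)=-0.12014\ldots. \tag{8}$$

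It therefore suffices to prove $|K_m-K|<1/m$ on $[0,7.8]$.

Put $A_j=1^2+\dots+j^2$. We have

$$0\le\prod_{i=1}^j(1-i^2\delta)-1+\delta A_j\le\frac12\delta^2A_j^2.$$

For $j<m$ these are the Bonferroni inequalities. For $j\ge m$ they hold because the product vanishes and $\delta A_j\ge1$. Comparing power series gives

$$\sum_{j\ge0}\frac{A_j(-z)^j}{j!\,(j+1)!}=-\frac z6\big(2J_0(2\sqrt z)+K(z)\big),$$

which has modulus at most $z/2\le3.9$. Moreover, $A_j\le(5/2)^j$ and $1/(j!(j+1)!)\le4^j/(2j+1)!$. Hence for $0\le z\le7.8$,

$$\sum_{j\ge0}\frac{A_j^2z^j}{j!\,(j+1)!}\le\sum_{j\ge0}\frac{14^{2j}}{(2j+1)!}=\frac{\sinh14}{14}<43000.$$

By (7), $|K_m(z)-K(z)|\le3.9\delta+21500\delta^2<12\delta<1/m$. □

We now consider a hypothetical design that violates (4).

**Assumption A.** *We have $t\ge109$ and $0\le\epsilon\le0.015$, the pair $(X,w)$ satisfies (2) and (3), and $N\le0.28(1-\epsilon)t^2$.*

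Write $z_{ij}=z(\mathbf x_i,\mathbf x_j)$, $p_i=m^2w_i/(4\pi)$ and $p=(1-\epsilon)m^2/N$. Since $2m-2\le t\le2m-1$, Assumption A gives

$$\sum_ip_iP(\mathbf x_i)=\int P\,d\nu\qquad\text{for all }P\in\mathbb P_{2m-2}, \tag{9}$$

$$p\le p_i\le\frac p{0.985^2},\qquad \frac1p\le\frac{0.28(2m-1)^2}{m^2}<1.12-\frac1m. \tag{10}$$

The next lemma rests on a two-point inequality of a known kind; compare the restrictions on inner products in [2, 9]. What matters here is that it excludes a second interval of distances, which starts at exactly twice the squared distance where the first one ends.

**Lemma 4.** *Under Assumption A, $z_{ij}\in(2.8,5.6)\cup(7.8,m^2]$ for all $i\ne j$.*

*Proof.* Let $\kappa=|K_m(z_{ij})|$ and choose the sign $s=\pm1$ so that $sK_m(z_{ij})=\kappa$. The polynomial

$$\phi(\mathbf y)=K_m(z(\mathbf x_i,\mathbf y))+sK_m(z(\mathbf x_j,\mathbf y))$$

lies in $\mathbb P_{m-1}$ and satisfies $|\phi(\mathbf x_i)|=|\phi(\mathbf x_j)|=1+\kappa$. By the reproducing property, $\int\phi^2d\nu=2(1+\kappa)$. Apply (9) to $\phi^2$ and keep only the terms $i$ and $j$. This gives $2p(1+\kappa)^2\le2(1+\kappa)$, so

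$$|K_m(z_{ij})|\le\frac1p-1<0.12-\frac1m. \tag{11}$$

The claim follows from Lemma 3. □

We call $\mathbf x_j$ a *neighbor* of $\mathbf x_i$ if $2.8<z_{ij}<5.6$. To count neighbors we use a test polynomial in the spirit of the Chebyshev–Markov–Stieltjes inequalities [13]. Put

$$q(z)=\frac{K_m(z)}{1-z/\zeta_1},\qquad Q(z)=(z-1.7)(7.8-z),\qquad h(z)=Q(z)q(z)^2.$$

Then $h$ has degree $2m-2$, $h(0)=-13.26$, and $h(z)\le0$ for $z\ge7.8$.

**Lemma 5.** *For $m\ge55$,*

$$\int_0^{m^2}h(z)\,dz\ge-5.1233-22\delta,\qquad \max_{2.8\le z\le5.6}h(z)\le1.458+\frac{0.4}m.$$

*Proof.* We first locate the zeros of $K_m$. Let $S_r=\sum_i\zeta_i^{-r}$. Newton's identities applied to (7) give

$$S_1=\frac{1-\delta}2,\qquad S_2=\frac{(1-\delta)(1+5\delta)}{12},\qquad S_3=\frac{(1-\delta)(1+5\delta+18\delta^2)}{48}. \tag{12}$$

Since $K_m(0)>0>K_m(5.6)$, an odd number of zeros lie in $(0,5.6)$. Three of them would give $S_2>3/5.6^2>0.095$, contrary to (12). Hence $\zeta_1<5.6<\zeta_2$.

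If $v\in C^1[0,L]$ and $v(L)=0$, then

$$\int_0^Lz^2v'^2\,dz\ge\frac\zeta L\int_0^Lzv^2\,dz.$$

Indeed, with $z=\rho^2/4$ this is the Rayleigh inequality for the ball of radius $2\sqrt L$ in $R^4$, whose first Dirichlet eigenvalue is $\zeta/L$. Multiplying the differential equation in (7) by $K_m$ and integrating over $[0,\zeta_1]$, we obtain

$$(1-\delta)\int_0^{\zeta_1}zK_m^2\,dz=\int_0^{\zeta_1}z^2(1-\delta z)K_m'^2\,dz\ge(1-\delta\zeta_1)\frac\zeta{\zeta_1}\int_0^{\zeta_1}zK_m^2\,dz.$$

Therefore

$$\frac1{\zeta_1}\le\frac{1-\delta}\zeta+\delta\le0.27245+0.73\delta<0.2727,\qquad\zeta_1\ge3.6703-10\delta. \tag{13}$$

Next we compute the integral of $h$. Any polynomial $G$ of degree at most $m$ can be written as

$$G(z)=G(\zeta_1)\frac z{\zeta_1}+\Big(1-\frac z{\zeta_1}\Big)G_1(z),$$

where $\deg G_1\le m-1$ and $G_1(0)=G(0)$. By (6),

$$\int_0^{m^2}Gq\,dz=G(0)+\beta\,G(\zeta_1),\qquad\text{where }\ \beta=\frac1{\zeta_1}\int_0^{m^2}zq\,dz. \tag{14}$$

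Take $G=z(1-\delta z)K_m'$. Integration by parts and (6) show that the left side of (14) equals

$$-\int_0^{m^2}K_m\,\big(z(1-\delta z)q\big)'\,dz=-q(0)=-1.$$

Also $G(0)=0$ and $G(\zeta_1)=-(1-\delta\zeta_1)q(\zeta_1)$. Thus $\beta q(\zeta_1)=1/(1-\delta\zeta_1)$. Taking $G=Qq$ in (14) now gives

$$\int_0^{m^2}h\,dz=-13.26+\frac{Q(\zeta_1)}{1-\delta\zeta_1}.$$

The function $Q$ is concave, $Q(5.6)=8.58$, and $Q(3.6703-10\delta)\ge8.1367-22\delta$. So (13) implies $Q(\zeta_1)\ge8.1367-22\delta$, which proves the first inequality.

For the second inequality, put $\sigma_r=S_r-\zeta_1^{-r}$. By (12), $S_2\ge1/12$ and $S_3\ge1/48$. With (13), this yields

$$\sigma_1\ge0.22755-1.23\delta,\qquad\sigma_2\ge0.00896,\qquad\sigma_3\ge0.00054.$$

We have $q(z)=\prod_{i\ge2}(1-z/\zeta_i)$ and $\zeta_2>5.6$. Hence for $0\le z\le5.6$,

$$\log q(z)^2\le-2\sigma_1z-\sigma_2z^2-\frac23\sigma_3z^3.$$

It follows that $h(z)\le e^{13.8\delta}H(z)$ on $[2.8,5.6]$, where

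$$H(z)=Q(z)\exp\big(-0.4551z-0.00896z^2-0.00036z^3\big).$$

Direct evaluation gives

$$H(3.06)=6.4464\,e^{-1.486818\ldots}<1.4575,\qquad 0<(\log H)'(3.06)<0.005.$$

On $(1.7,7.8)$ we have $(\log H)''\le-(z-1.7)^{-2}-(7.8-z)^{-2}<-0.2$. By Taylor's theorem,

$$H(z)\le1.4575\exp(0.005^2/0.4)<1.458.$$

Finally, $1.458\,e^{13.8\delta}\le1.458+21\delta\le1.458+0.4/m$. □

**Lemma 6.** *Under Assumption A, every $\mathbf x_i$ has at least six neighbors.*

*Proof.* Let $d$ be the number of neighbors of $\mathbf x_i$. Apply (9) to $\mathbf y\mapsto h(z(\mathbf x_i,\mathbf y))$. By Lemma 5,

$$\sum_{j\ne i}p_jh(z_{ij})=\int_0^{m^2}h\,dz+13.26\,p_i\ge13.26\,p-5.1233-22\delta.$$

By Lemma 4, every other point that is not a neighbor has $z_{ij}>7.8$, so its term is nonpositive. Dividing by $p$ and using (10) and Lemma 5, we obtain

$$\frac d{0.985^2}\Big(1.458+\frac{0.4}m\Big)\ge13.26-(5.1233+22\delta)\Big(1.12-\frac1m\Big)\ge7.5219+\frac4m.$$

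Since $4/0.4>7.5219/1.458$, it follows that

$$d\ge0.985^2\cdot\frac{7.5219}{1.458}>5.005.$$

As $d$ is an integer, $d\ge6$. □

**Theorem 7.** *Let $t\ge1$ and $0\le\epsilon\le0.015$. Every spherical $t_\epsilon$-design on $\mathbb S^2$ has more than $0.28(1-\epsilon)t^2$ points. In particular, every spherical $t$-design on $\mathbb S^2$ has more than $0.28t^2$ points.*

*Proof.* Lemma 2 covers $t\le108$. For $t\ge109$, suppose that Assumption A holds.

By Lemma 4 the points are distinct, so they are the $N$ vertices of their convex hull. They do not lie in a plane, as we see by applying (3) to the square of an affine function. Thus the hull is a three-dimensional polytope, and by Euler's formula it has at most $3N-6$ edges.

Let $\mathbf x_i$ and $\mathbf x_j$ be neighbors. For every $l\ne i,j$, Lemma 4 gives $z_{il}+z_{jl}>5.6>z_{ij}$. (In other words, the pair is an edge of the Gabriel graph [8].) Expanding the squared distances, we find

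$$\mathbf x_l\cdot(\mathbf x_i+\mathbf x_j)<1+\mathbf x_i\cdot\mathbf x_j.$$

Equality holds for $l=i$ and $l=j$. Hence the plane $\{\mathbf x:\mathbf x\cdot(\mathbf x_i+\mathbf x_j)=1+\mathbf x_i\cdot\mathbf x_j\}$ supports the hull and meets it exactly in the segment $[\mathbf x_i,\mathbf x_j]$.

So every pair of neighbors spans an edge of the hull. By Lemma 6 there are at least $3N$ edges, which is a contradiction. □

**Example 1** Two planar configurations illustrate the proof. As $m\to\infty$, the rescaled sphere becomes the plane with measure $dy/(4\pi)$ and $z=\|y-y'\|^2/4$. The space $\mathbb P_{2m-2}$ becomes the functions with Fourier transform supported in the disc of radius $2$.

By Poisson summation, the hexagonal lattice whose shortest dual vectors have length $2$ satisfies the planar form of (9), with $1/p=2\sqrt3/\pi=1.102\ldots<1.12$. Each point has six neighbors at $z=\pi^2/3\in(2.8,5.6)$, and the next points are at $z=\pi^2>7.8$. Thus the conclusions of Lemmas 4 and 6 are consistent in the plane. The contradiction comes from the topology of the sphere.

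Now take a square with $z=2.8$ on its sides and $z=5.6$ on its diagonals. By (8), it satisfies the first inequality in (11) once $1/p\ge1.121$ and $m$ is large. Its diagonals cross, so an additional argument would be needed to raise $0.28$ to $0.2803$.

## 3 Small residuals without solutions

The contradiction in Theorem 7 arises at a single vertex of degree at most five. The objective $f$ is an average over the sphere and hardly registers such a vertex. We make this precise by a construction.

**Theorem 8.** *For each $c>c_0$ there is a constant $C$ with the following property. For all $t\ge1$ and $N\ge ct^2$, there are $N$ distinct points $X$ such that, with $w_i=4\pi/N$ and any $\epsilon\in[0,1)$,*

$$f(X,w)\le C/t.$$

*Proof.* All constants below depend only on $c$. We may assume that $N$ is large, since otherwise $t$ is bounded and the claim is trivial. Choose $0<\tau\le1$ with $(1+\tau)^4\le c/c_0$.

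*A localized kernel.* Choose a smooth function $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[1+\tau,\infty)$. Define

$$L(\theta)=\sum_{\ell\ge0}\eta\Big(\frac\ell t\Big)\frac{2\ell+1}{4\pi}P_\ell(\cos\theta),\qquad\Phi(s)=\frac1{2\pi}\int_0^\infty\eta(u)J_0(us)\,u\,du.$$

Then $\Phi(\|y\|)$ is the Schwartz function on $R^2$ with Fourier transform $\eta(\|\xi\|)$. For $0\le\theta\le\pi$ we have

$$|L(\theta)|\le Ct^2(1+t\theta)^{-6},\qquad|L(\theta)-t^2\Phi(t\theta)|\le Ct(1+t\theta)^2. \tag{15}$$

The first estimate is the standard localization bound [6, Section 2.6]. For the second, use

$$P_\ell(\cos\theta)=\frac1\pi\int_0^\pi(\cos\theta+i\sin\theta\cos\varphi)^\ell d\varphi,\qquad J_0(\ell\theta)=\frac1\pi\int_0^\pi\big(e^{i\theta\cos\varphi}\big)^\ell d\varphi.$$

The two bases have modulus at most one and differ by $O(\theta^2)$, so $|P_\ell(\cos\theta)-J_0(\ell\theta)|\le C\ell\theta^2$. After $P_\ell(\cos\theta)$ is replaced by $J_0(\ell\theta)$, the sum defining $t^{-2}L(\theta)$ is a Riemann sum for $\Phi(t\theta)$ with error $O((1+t\theta)/t)$.

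*The points.* Fix a triangulation of $\mathbb S^2$ into small geodesic triangles $T$. For each $T$, let $\Psi_T$ be Lambert's azimuthal equal-area map from a planar disc onto a small cap containing $T$ in its interior. If the triangles and caps are small enough, all singular values of $D\Psi_T$ lie in $[(1+\tau)^{-1},1+\tau]$.

Let $\Lambda\subset R^2$ be a hexagonal lattice with cell area $4\pi/N$, and let $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\}$. Every nonzero $\xi\in\Lambda^*$ satisfies

$$\|\xi\|^2\ge N/c_0\ge(1+\tau)^4t^2. \tag{16}$$

Let $X'$ be the union over $T$ of the images under $\Psi_T$ of the lattice points in $\Psi_T^{-1}(\operatorname{int}T)$. The maps preserve area and the triangles have piecewise smooth boundaries, so $|X'|=N+O(\sqrt N)$.

A cap of radius $s/t$ with $s\ge1$ contains $O(Ns^2/t^2)$ points of $X'$. Summing over dyadic annuli and using (15), we get, for all $\mathbf x\in\mathbb S^2$ and $s\ge0$,

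$$\frac{4\pi}N\sum_{\mathbf y\in X',\ \operatorname{dist}(\mathbf x,\mathbf y)\ge s/t}|L(\operatorname{dist}(\mathbf x,\mathbf y))|\le C(1+s)^{-4}. \tag{17}$$

*The residual.* Put

$$E(\mathbf x)=\frac{4\pi}N\sum_{\mathbf y\in X'}L(\operatorname{dist}(\mathbf x,\mathbf y))-1.$$

Let $\rho(\mathbf x)$ be the distance from $\mathbf x$ to the edges of the triangulation. We claim that

$$|E(\mathbf x)|\le C\big(t^{-1/2}+(1+t\rho(\mathbf x))^{-4}\big). \tag{18}$$

Set $s=\min\{t^{1/8},t\rho(\mathbf x)\}$. If $s\le1$, then (18) follows from (17). Otherwise write $\mathbf x=\Psi_T(u)\in\operatorname{int}T$ and $D=D\Psi_T(u)$.

For each $v\in\Lambda-u$ with $\|v\|<s/(2t)$, the point $\Psi_T(u+v)$ belongs to $X'$. Its distance from $\mathbf x$ is $\|Dv\|+O(\|v\|^2)$, so by (15) the corresponding value of $L$ is $t^2\Phi(t\|Dv\|)+O(ts^2)$. There are $O(Ns^2/t^2)$ such vectors $v$. All other points of $X'$ are at distance at least $s/(4t)$ from $\mathbf x$. By (17) and the rapid decay of $\Phi$,

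$$E(\mathbf x)+1=\frac{4\pi}N\sum_{v\in\Lambda-u}t^2\Phi(t\|Dv\|)+O\Big(\frac{s^4}t+\frac1{s^4}\Big).$$

Since $|\det D|=1$, Poisson summation turns the main term into

$$\sum_{\xi\in\Lambda^*}\eta\big(\|D^{-T}\xi\|/t\big)e^{-i\xi\cdot u}.$$

By (16), only $\xi=0$ contributes, and the sum is $1$. This proves (18). The edges have finite total length, so (18) gives $\int E^2d\omega\le C/t$.

*The number of points.* Delete or duplicate $O(\sqrt N)$ points of $X'$ to obtain a list $X$ of exactly $N$ points. The resulting change in $E$ is uniformly bounded by (17), and its $L^1$ norm is $O(N^{-1/2})=O(1/t)$ by (15). Its squared $L^2$ norm is therefore $O(1/t)$, and the new function $E$ still satisfies $\int E^2d\omega\le C/t$.

Because $\eta=1$ on $[0,1]$, the spherical harmonic coefficients of $E$ of degree at most $t$ are the entries of $\mathbf Y(X)^Tw-\sqrt{4\pi}\,\mathbf e_0$. The second term of $f$ vanishes, so $f(X,w)\le\frac12\int E^2d\omega\le C/t$. An arbitrarily small displacement makes the duplicated points distinct. □

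Our first consequence is a limit on the linear programming method. We state it so that it also covers a geometric estimate of the off-diagonal terms in (5), which is the idea used in [4].

**Corollary 9.** *Fix $0<\vartheta\le1$. For each $t$, let $g$ be admissible for degree $t$, and let $A>0$ and $B\le(1-\vartheta)g_0$ be such that*

$$\frac1{N^2}\sum_{i,j}g(\mathbf x_i\cdot\mathbf x_j)\ge\frac AN+B$$

*for all $N$ and all sets of $N$ points on $\mathbb S^2$. Then the lower bound $A/(g_0-B)$ that (5) yields for spherical $t$-designs is at most $(c_0+o(1))t^2$. In particular, taking $A=g(1)$ and $B=0$, the linear programming bound is at most $(c_0+o(1))t^2$.*

*Proof.* Fix $c>c_0$ and take $(X,w)$ from Theorem 8 with $N=\lceil ct^2\rceil$. Put

$$M_\ell=\frac1{N^2}\sum_{i,j}P_\ell(\mathbf x_i\cdot\mathbf x_j).$$

The addition formula gives $M_\ell\ge0$ and $\sum_{\ell=1}^t(2\ell+1)M_\ell=f(X,w)/(2\pi)$. Since $g\ge0$ and $|P_\ell|\le1$, we have $g_\ell\le(2\ell+1)g_0$. Therefore

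$$\frac AN+B\le\sum_{\ell\ge0}g_\ell M_\ell\le g_0\Big(1+\frac{f(X,w)}{2\pi}\Big)\le g_0\Big(1+\frac Ct\Big).$$

It follows that $A/(g_0-B)\le N\big(1+C/(\vartheta t)\big)$. Let $t\to\infty$ and then $c\downarrow c_0$. □

Thus, for every $\epsilon\le0.015$ and all large $t$, Theorem 7 exceeds the linear programming bound by a constant factor. Our second consequence concerns problem (1) itself.

**Corollary 10.** *Let $0\le\epsilon\le0.015$, $c_0<c<0.28(1-\epsilon)$ and $N=\lceil ct^2\rceil$. Then for all sufficiently large $t$,*

$$0<\min_{X,w}f(X,w)\le C/t,$$

*where $C$ depends only on $c$.*

*Proof.* The minimum is attained, because $(\mathbb S^2)^N$ is compact and $f\to\infty$ as $\|w\|\to\infty$, uniformly in $X$. For large $t$ we have $N\le0.28(1-\epsilon)t^2$, so the minimum is positive by Theorem 7. The upper bound is Theorem 8. □

**Example 2** Take $0\le\epsilon\le0.015$ and $N=\lceil0.2757\,t^2\rceil$. For all sufficiently large $t$, the equally weighted points of Theorem 8 pass the test $f\le10^{-10}$, although no spherical $t_\epsilon$-design with $N$ points exists. The same holds for any other fixed tolerance. This does not affect the computations in [3], which use $t\le25$ and much larger ratios $N/t^2$. It shows that a tolerance on (1) must decrease with $t$ if it is to certify existence.
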